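# Speed-up of the Parallel Information Algorithm with Local Tuning: a Power Law in the Number of Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of iterations of Sergeyev's parallel information algorithm with local tuning depends on the number $p$ of processors. Its two accelerating devices turn out to interfere. For an analytic function of $N$ variables with a degenerate interior global minimizer, the speed-up from a uniform initial grid has the exact order $p^{1-\rho/N}$, where $\rho<N/2$ is the real log canonical threshold. Linear speed-up returns if local tuning is switched off, or if the initial trials are crowded into one interval. We also construct a function on which a fixed number of processors gives an exponential speed-up.

## 1. Introduction

We are concerned with the global minimization of a function $\phi(y)$ on the cube $D=[0,1]^N$, when each evaluation of $\phi$ (a *trial*) is expensive and $p$ processors are available. The information approach [15] minimizes instead $f(x)=\phi(y(x))$, $x\in[0,1]$, where $y(x)$ is a curve filling $D$ such that

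$$\|y(x)-y(x')\|\le h|x-x'|^{1/N},\qquad |y^{-1}(E)|=\operatorname{vol}E \tag{1}$$

for all Borel sets $E\subset D$. The curves of Peano and Hilbert have these properties.

Strongin's algorithm [15] works with one estimate of the Hölder constant of $f$. It has been accelerated in two ways. The first is to execute $p$ trials at a time, which gives the *parallel information algorithm* (PIA) of [16]. Conditions under which few or no parallel trials are redundant were obtained for this and related methods in [5], [14], [16].

The second way is *local tuning* [12], which gives each subinterval its own estimate (see also [7], [9]). Sergeyev [13] joined the two ideas in the algorithm PLT and proved convergence conditions for it. In his experiments, with $p\le4$, the speed-up is close to $p$ in trials and exceeds $p$ in time. He attributes the possibility of exceeding $p$ to the parallel estimation of the local constants.

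This paper asks whether the two accelerations multiply: *does local tuning preserve the speed-up due to parallelism?* We know of no earlier two-sided estimate of the speed-up of a method with local tuning. Measuring time in parallel iterations, for a class containing all nonconstant smooth functions with interior global minimizers, we prove the following:

- PIA has speed-up of order $p$ on every function of the class.
- PLT always has speed-up of order at least $\sqrt p$, until its number of iterations becomes logarithmic in the accuracy. The exponent $1/2$ is best possible.
- On analytic functions with interior global minimizers, the speed-up of PLT from a uniform grid is either bounded or of order $p^{1-\rho/N}$. In the second case another placement of the initial trials makes it linear.
- On some functions of the class the speed-up of PLT is exponentially greater than $p$.

The loss has a simple source. PLT divides the global part of each local estimate by the size of the longest interval. To occupy $p$ processors it needs $p$ intervals, and creating them normally shortens the longest one. All the global parts then grow, and the method remains more cautious for the rest of the search.

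Some of our tools are known. Trial counts were expressed by integrals for sequential methods with a known Lipschitz constant in [6] and [1]; see also [11]. Our Lemma 3 is the continuous amortization argument of [3]. The importance of second-order bounds near minimizers is familiar from the cluster problem [4]. Upper bounds of the form "depth plus work over $p$" go back to [2], and superlinear anomalies of branch-and-bound to [8].

Section 2 recalls PLT and estimates its speed-up. Section 3 compares it with PIA and gives examples, including the superlinear one. Section 4 concludes.

## 2. The algorithm and estimates of its speed-up

Adding a constant to $\phi$ does not affect the method, so we assume $\min\phi=0$. Let $\mathcal F$ be the class of nonconstant functions for which $\sqrt\phi$ is Lipschitz on $D$.

A nonconstant function with an $M$-Lipschitz gradient and only interior global minimizers belongs to $\mathcal F$. Indeed, near the minimizers $0\le\phi(y-\nabla\phi/M)\le\phi-\|\nabla\phi\|^2/(2M)$, and elsewhere $\phi$ is bounded away from zero. Thus $\|\nabla\phi\|^2/\phi$ is bounded.

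Throughout, $\phi\in\mathcal F$. By (1), for some $A$,

$$|\sqrt{f(x)}-\sqrt{f(x')}|\le A|x-x'|^{1/N}. \tag{2}$$

Hence $H=2A^2$ is a Hölder constant of $f$. For an interval $I=[x',x'']$ put

$$\Delta_I=|I|^{1/N},\qquad d_I=|f(x'')-f(x')|,\qquad z_I=\min\{f(x'),f(x'')\}.$$

It follows from (2) that

$$\max_I f\le 2\min_I f+2A^2\Delta_I^2. \tag{3}$$

The trial points partition $[0,1]$ into intervals. Given $r>1$, an accuracy $\epsilon$ and a small $\xi\ge0$, an iteration of PLT consists of the following steps.

**Step 1.** Compute $\mu=\max_I d_I/\Delta_I$ and $X^{\max}=\max_I|I|$. For each $I$ let $\lambda_I$ be the maximum of $d_J/\Delta_J$ over $J=I$ and the neighbours $J$ of $I$. Put

$$\kappa=\mu/(X^{\max})^{1/N},\qquad \mu_I=\max\{\lambda_I,\ \kappa\Delta_I,\ \xi\}.$$

**Step 2.** Compute the characteristics

$$R(I)=r\mu_I\Delta_I+\frac{d_I^2}{r\mu_I\Delta_I}-2\bigl(f(x')+f(x'')\bigr).$$

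**Step 3.** Select the $p$ intervals with the largest characteristics, breaking ties from left to right. In each, execute a trial at the midpoint shifted by $(2r)^{-1}(d_I/\mu_I)^N$ towards the end with the smaller value.

**Step 4.** Stop if some selected interval has $\Delta_I\le\epsilon$.

By PIA we mean the same scheme with $\mu_I=\mu$.

Since $d_I\le\mu_I\Delta_I$, each of the two parts of a selected interval has relative length between

$$\alpha=(1-1/r)/2\quad\text{and}\quad\beta=(1+1/r)/2.$$

Also, $R(I)=(r\mu_I\Delta_I-d_I)^2/(r\mu_I\Delta_I)-4z_I$. Therefore, with $a=(r-1)^2/r$ and $b=r$,

$$a\mu_I\Delta_I-4z_I\le R(I)\le b\mu_I\Delta_I-4z_I. \tag{4}$$

In [13] the factor 2 of Step 2 appears in the convergence proof but not in the description of the method. Without it, $2R$ satisfies (4) with $a=2(r-1)$, $b=2r$. We use only (4), so both variants are covered.

Step 3 requires at least $p$ intervals. Fix a *base grid* $\{i/n_0\}$. If $p\le n_0$, the search starts from it. If $p>n_0$, we consider three starts:

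- *Uniform:* use the grid $\{i/p\}$.
- *Doubling:* iterate from the base grid, selecting all intervals, until there are at least $p$ of them.
- *Concentrated:* take an interval of the base grid adjacent to its best point and divide it into $p$ equal parts.

Each start takes $O(1+\log p)$ rounds of trials. Let $T(p,\epsilon)$ be the number of subsequent iterations. The *speed-up* is

$$S(p,\epsilon)=T(1,\epsilon)/T(p,\epsilon).$$

We assume that $\epsilon<\Delta_I$ for all starting intervals and that $\xi\le\epsilon$. (In [13], $\xi=10^{-6}$ and $\epsilon=10^{-3}$.) We shall see that $\xi$ then plays no part, so we first study the run with $\xi=0$ and no stopping rule.

Positive constants $c,C$ may depend on $\phi$, the curve, $r$ and $n_0$, but **never on $p$ or $\epsilon$**. The sign $\asymp$ denotes two-sided bounds with such constants. "For small $\epsilon$" means below a threshold that may depend on $p$.

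**Lemma 1.** There is $\mu_0>0$, independent of $n_0$ and $p$, such that for all sufficiently large $n_0$ the following holds for PLT and PIA.

i. At every iteration $\mu_0\le\mu\le H$.

ii. From some iteration $l_0=l_0(p)$ on, $X^{\max}$ has a constant value $X_p$, and $c/p\le X_p\le1/n_0$.

iii. For the uniform start $X_p\le1/p$. For the doubling start $X_p\le p^{-\theta}$, where $\theta=\log_2(1/\beta)\in(0,1)$. If $p=1$, or if $p>n_0$ and the start is concentrated, then $X^{\max}=1/n_0$ throughout.

**Proof.** By Rademacher's theorem there is an interior point $y^0=y(x^0)$, $0<x^0<1$, where $\phi$ has a nonzero gradient. Put $t_0=f(x^0)>0$.

If an interval $B$ contains $x^0$, then $y(B)$ has volume at least $|B|$ and lies within distance $h\Delta_B$ of $y^0$. Its width in the direction of the gradient is therefore at least $\Delta_B/(2h)^{N-1}$. By differentiability there are $c_*>0$ and an interval $W$, with $x^0$ in its interior, such that $f\ge t_0/2$ on $W$ and

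$$\max_Bf-\min_Bf\ge c_*\Delta_B\quad\text{whenever }x^0\in B\subset W. \tag{5}$$

By (2), the set $U=\{f\le t_0/4\}$ contains an interval of a length $\omega>0$ determined by $t_0$, $A$ and $N$. For large $n_0$, the set $U$ contains at least $\omega p/2$ starting intervals. It contains at least $p$ of them in the two cases listed last in (iii).

By (4), intervals in $U$ have $R\ge-t_0$. Intervals in $W$ have $R\le bHn_0^{-1/N}-2t_0<-t_0$. So whenever an interval in $W$ is selected, there are fewer than $p$ intervals in $U$ and all of them are divided. This happens at most $k_0=\lceil\log_2(2/\omega)\rceil$ times, and never in the two cases just mentioned.

The starting intervals inside $W$ cover at least half of $W$. There are at most $2\max\{p,n_0\}$ of them, and each is eventually cut into at most $2^{k_0}$ parts. Hence $X^{\max}\ge c/p$. Only finitely many intervals of such length ever appear, which proves (ii). After $j$ doublings $X^{\max}\le\beta^j/n_0$, and the doubling start ends with $2^jn_0\ge p$. This gives (iii).

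For (i), choose $k$ with $4H\beta^{k/N}\le c_*$ and put $k_1=\lceil\beta^{-k}\rceil$. Let $B\ni x^0$ be a union of $k_1$ consecutive intervals of the uniform grid in use. If more than $k$ doublings have been made, let $B$ instead be the interval that contained $x^0$ before the last $k$ of them.

For large $n_0$ we have $B\subset W$. At any time $B$ consists of at most $k_12^{k+k_0}$ intervals, each of length at most $\beta^k|B|$. By (5) and the Hölder condition, two trial values in $B$ differ by at least $c_*\Delta_B/2$. Thus some $I\subset B$ has

$$d_I/\Delta_I\ge\mu_0:=c_*/(k_12^{k+k_0+1}).$$

The bound $\mu\le H$ is clear. ∎

Put $A_1=b^2A^2/2+3bA^2$ and $A_2=A_1+8A^2$. **From now on $n_0$ is fixed so large that Lemma 1 applies and**

$$\kappa_0:=\mu_0n_0^{1/N}\ge\max\{32A_2/a,\ \alpha^{-1/N}\}. \tag{6}$$

This is possible for every $r>1$. The required size of $n_0$, like $\mu_0$, depends on $\phi$ only through $A$ and the values of $\phi$ near $y^0$.

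Until the stop, every interval has $\Delta_I\ge\alpha^{1/N}\epsilon$, and hence $\kappa\Delta_I\ge\epsilon\ge\xi$. So $\xi$ indeed does not affect the run.

Define

$$K=X_p^{-1/N},\qquad c_0=a\mu_0/32,\qquad C_1=2bH.$$

Then $\kappa_0\le\kappa\le HK$ always, and $\kappa\ge\mu_0K$ from iteration $l_0$ on. Call an interval *deep* if $\min_If\le c_0K\Delta_I^2$. Every interval containing a deep interval is deep.

**Lemma 2.** The characteristics of PLT have the following properties.

i. An interval containing a global minimizer has $R>0$. From iteration $l_0$ on, a deep interval has $R(I)\ge8c_0K\Delta_I^2$.

ii. If $R(I)>0$, there is an interval $I'$, equal or adjacent to $I$, such that

$$\Delta_{I'}\ge\Delta_I,\qquad R(I)\le C_1K\Delta_I\Delta_{I'},\qquad \max_{I'}f\le C_1K\Delta_{I'}^2.$$

If $I'\ne I$, then $I'$ is deep and $R(I')>R(I)$.

**Proof.** By (3), (4) and (6), $R(I)\ge\frac a2\kappa\Delta_I^2-8\min_If$. This gives (i).

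Let $\hat\Delta$ be the largest $\Delta_J$ among $I$ and its neighbours. If $J$ and $I$ share an end $e$, then (2) gives $d_J/\Delta_J\le A(2\sqrt{f(e)}+A\Delta_J)$ and $\sqrt{f(e)}\le\sqrt{z_I}+A\Delta_I$. Hence

$$\lambda_I\le2A\sqrt{z_I}+3A^2\hat\Delta. \tag{7}$$

Using $2bA\sqrt{z_I}\Delta_I\le2z_I+b^2A^2\Delta_I^2/2$, we obtain from (4)

$$0<R(I)\le\max\{b\kappa\Delta_I^2,\ A_1\Delta_I\hat\Delta\}-2z_I.$$

If the first term attains the maximum, take $I'=I$. Then $R(I)\le b\kappa\Delta_I^2$, and $\max_If\le2b\kappa\Delta_I^2$ by (3).

Otherwise $\hat\Delta>\Delta_I$, because $b\kappa\ge A_1$. Let $I'$ be the longest neighbour. Then $2z_I\le A_1\hat\Delta^2$, so

$$\max_{I'}f\le(\sqrt{z_I}+2A\hat\Delta)^2\le A_2\hat\Delta^2.$$

By (6), $A_2\le c_0K\le C_1K$, so $I'$ is deep and the stated inequalities hold. Finally,

$$R(I')\ge(a\kappa-4A_2)\hat\Delta^2>A_1\hat\Delta^2\ge R(I).\qquad∎$$

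**Lemma 3.** Let $w$ be a positive continuous function on $[0,1]$. In any run, at most $(1-\beta)^{-1}\int w^{-N}dx$ intervals $I$ satisfy $\Delta_I\ge\max_Iw$. A partition all of whose intervals satisfy $\Delta_I\le\min_Iw$ has at least $\int w^{-N}dx$ intervals.

**Proof.** The number of intervals in a family equals $\int\sum_{I\ni x}|I|^{-1}dx$. For almost every $x$, the intervals of a run containing $x$ are nested, with successive length ratios at most $\beta$. In a partition there is only one such interval. ∎

The amount of work will be measured by

$$\Psi_K(\sigma)=\int_D\max\{\sigma,\sqrt{\phi(y)/K}\}^{-N}dy.$$

By (1), this equals the corresponding integral of $f$ over $[0,1]$.

**Lemma 4.** For PLT the following hold.

i. At most $C\Psi_K(\sigma)/p$ iterations are such that every selected $I$ has $R(I)>0$ and $\Delta_{I'}\ge\sigma$.

ii. If a deep interval $J$ with $\Delta_J=s$ is present at iteration $l$, then

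$$l\le l_0+C\log(1/s)+C\Psi_K(s)/p.$$

iii. If all deep intervals of a partition have $\Delta_I\le C\epsilon$, the partition has at least $c\Psi_K(\epsilon)$ intervals.

**Proof.** In an iteration described in (i), the intervals $I'$ are selected too, and at least $p/3$ of them are distinct. By Lemma 2 they are among the intervals counted in Lemma 3 with $w=c\max\{\sigma,\sqrt{f/K}\}$. No interval is selected twice, so (i) follows.

For (ii), consider the iterations from $l_0$ to $l-1$. The current interval containing $J$ has $R\ge8c_0Ks^2$ and is selected at most $C\log(1/s)$ times. In the remaining iterations every selected $I$ satisfies

$$C_1K\Delta_{I'}^2\ge R(I)\ge8c_0Ks^2.$$

Apply (i) with $\sigma=cs$, noting that $\Psi_K(cs)\le C\Psi_K(s)$.

An interval that is not deep has $\Delta_I^2<\min_If/(c_0K)$. So (iii) follows from Lemma 3 with $w=C\max\{\epsilon,\sqrt{f/K}\}$. ∎

In particular, by (ii), every global minimizer of $f$ is a limit point of the infinite run. Our first theorem gives a guarantee valid on the whole class.

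**Theorem 1.** For every $\phi\in\mathcal F$, every $p$ and each start, PLT satisfies

$$T(p,\epsilon)\le C\Bigl(\log\frac1\epsilon+\frac{\Psi_K(\epsilon)}p\Bigr),\qquad T(1,\epsilon)\ge c\,\Psi_1(\epsilon). \tag{8}$$

Consequently,

$$T(p,\epsilon)\le C\Bigl(\log\frac1\epsilon+\frac{T(1,\epsilon)}{\sqrt p}\Bigr). \tag{9}$$

For the concentrated start, $\sqrt p$ can be replaced by $p$.

**Proof.** Follow a nested sequence of intervals containing a global minimizer. Its current member is selected at most $C\log(1/\epsilon)$ times before the last iteration. In every other iteration before the last, all selected intervals have $R>0$ and $\Delta_I>\epsilon$. Lemma 4(i) gives the first bound.

Let $p=1$, so that $l_0=1$. The last selected interval $I$ has the largest characteristic, which is positive. Hence $I'=I$ and $R(I)\le C_1K\epsilon^2$. By Lemma 2(i), all deep intervals then have $\Delta_J\le C\epsilon$. Lemma 4(iii) gives $n_0+T-1\ge c\Psi_K(\epsilon)\ge c\Psi_1(\epsilon)$, and the second bound follows.

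Finally, $\Psi_K\le K^{N/2}\Psi_1=X_p^{-1/2}\Psi_1$. We have $X_p\ge c/p$ always, and $X_p\ge c$ for the concentrated start. ∎

The main theorem gives the exact order of $T$ in terms of the volumes $V(t)=\operatorname{vol}\{y\in D:\phi(y)\le t\}$. The lower bound needs a new argument, since for $p>1$ a single short interval stops the search even if other selected intervals are long.

**Theorem 2.** Let $\phi\in\mathcal F$ and suppose that

$$V(t)\asymp t^\rho\log^{m-1}(1/t)\quad(t\to0),\qquad 0\le\rho<N/2,\quad m\ge1. \tag{10}$$

Then, for each start, every $p$ and small $\epsilon$, PLT satisfies

$$T(p,\epsilon)\asymp\frac{\epsilon^{2\rho-N}\log^{m-1}(1/\epsilon)}{p\,X_p^{\rho/N}},\qquad S(p,\epsilon)\asymp p\,X_p^{\rho/N}. \tag{11}$$

At the stop, every global minimizer of $\phi$ lies within distance $C\epsilon$ of an evaluated point.

**Proof.** Put $\Phi(\sigma)=K^\rho\sigma^{2\rho-N}\log^{m-1}(1/\sigma)$. We have

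$$\Psi_K(\sigma)=N\int_\sigma^\infty V(K\tau^2)\tau^{-N-1}d\tau.$$

So (10) gives, for $\sigma$ below a threshold depending on $K$,

$$V(K\sigma^2)\asymp\sigma^N\Phi(\sigma),\qquad\Psi_K(\sigma)\asymp\Phi(\sigma). \tag{12}$$

The upper bound on $T$ now follows from (8).

For the lower bound, consider the partition at the beginning of the last iteration. Let $q$ be its number of intervals, and let $s$ be the largest $\Delta_J$ among its deep intervals. The last iteration selects an interval of length at most $\epsilon^N$, and each division retains a fraction at least $\alpha$. Hence

$$T\ge c\log(1/\epsilon)\quad\text{for small }\epsilon. \tag{13}$$

By Lemma 4(ii), $s\to0$ as $\epsilon\to0$. The same lemma and (12) show that, for small $\epsilon$,

$$q\le C_2\Phi(s),$$

where $C_2$ does not depend on $p$.

We prove that $s\le C\epsilon$. For a fixed $\eta\in(0,1)$ let $E=\{x:f(x)\le c_0K\eta^2s^2\}$. By (1) and (12), for small $\epsilon$,

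$$|E|\ge c(\eta s)^N\Phi(\eta s)\ge c\,\eta^{2\rho-N}(\eta s)^N\Phi(s),$$

with $c$ independent of $\eta$. Since $2\rho<N$, we can choose $\eta$, independently of $p$, so that

$$|E|\ge2C_2(\eta s)^N\Phi(s).$$

The intervals with $\Delta_J\le\eta s$ have total length at most $q(\eta s)^N\le|E|/2$. Every other interval meeting $E$ is deep, and so has length at most $s^N$. There are therefore at least $C_2\eta^N\Phi(s)$ such intervals. For small $\epsilon$ this number exceeds $p$, and also $T\ge l_0$.

By Lemma 2(i), these intervals have $R\ge8c_0K\eta^2s^2$. The same is then true of every selected interval. Apply Lemma 2(ii) to a selected $I$ with $\Delta_I\le\epsilon$. Either $I'=I$ or $I'$ is deep, so

$$8c_0\eta^2s^2\le C_1\epsilon\max\{\epsilon,s\}.$$

Thus $s\le C\epsilon$.

Lemma 4(iii) now gives $q\ge c\Phi(\epsilon)$. Each iteration adds $p$ intervals, so $T\ge c\Phi(\epsilon)/p$ for small $\epsilon$. This proves (11), because $K^\rho=X_p^{-\rho/N}$ and $X_1=1/n_0$. The last assertion holds because intervals containing global minimizers are deep. ∎

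We use the following classical consequence of resolution of singularities (see [10, Section 3]). If $\phi\ge0$ is nonconstant, real analytic near $D$, and vanishes at an interior point, then

$$V(t)\sim Ct^\rho\log^{m-1}(1/t)\quad(t\to0)$$

for a rational $\rho>0$ and an integer $m\ge1$. The number $\rho$ is called the *real log canonical threshold*.

**Corollary 1.** Let $\phi$ be real analytic near $D$, with all its global minimizers interior. For small $\epsilon$ the following hold.

i. If the Hessian is nonsingular at every global minimizer, then $T(p,\epsilon)\asymp\log(1/\epsilon)$ and $S(p,\epsilon)\asymp1$ for each start.

ii. Otherwise $0<\rho<N/2$, and

$$\begin{aligned}
&S(p,\epsilon)\asymp p^{1-\rho/N}&&\text{for the uniform start},\\
&c\,p^{1-\rho/N}\le S(p,\epsilon)\le C\,p^{1-\theta\rho/N}&&\text{for the doubling start},\\
&S(p,\epsilon)\asymp p&&\text{for the concentrated start}.
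\end{aligned}$$

**Proof.** In case (i), $V(t)\le Ct^{N/2}$, so $\Psi_K(\epsilon)\le C\sqrt p\log(1/\epsilon)$. Apply (8) and (13); the proof of (13) did not use (10).

In case (ii), take orthonormal coordinates centred at a degenerate minimizer, with the first axis in the kernel of the Hessian. Then $\phi(u)\le C(u_2^2+\dots+u_N^2+\|u\|^3)$. Hence $V(t)\ge ct^{(N-1)/2+1/3}$ and $\rho\le N/2-1/6$. Apply Theorem 2 and Lemma 1. ∎

Thus, in case (ii), spreading the initial trials evenly makes the search slower by a factor of order $p^{\rho/N}$ than crowding them together. The accuracy guaranteed by Theorem 2 is the same for both starts. What the uniform start buys is reliability: for any $r>1$ it meets our requirement of a fine initial grid automatically, once $p$ is large enough.

## 3. Comparison with the global estimate and examples

We first show that the loss of speed-up is caused by local tuning. Put

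$$\Psi^\circ(\sigma)=\int_D\max\{\sigma,\phi(y)\}^{-N}dy.$$

**Theorem 3.** For every $\phi\in\mathcal F$, each start, every $p$ and small $\epsilon$, PIA satisfies $T(p,\epsilon)\asymp\Psi^\circ(\epsilon)/p$. Hence its speed-up is $S(p,\epsilon)\asymp p$.

**Proof.** By (3), (4) and (6),

$$16c_0\Delta_I-8\min_If\le R(I)\le bH\Delta_I-4z_I. \tag{14}$$

So intervals containing global minimizers have $R>0$, and $R(I)>0$ implies $\max_If\le C\Delta_I$. The argument for (8), with $I'=I$ and $w=c\max\{\epsilon,f\}$, gives

$$T\le C\log(1/\epsilon)+C\Psi^\circ(\epsilon)/p.$$

By (2), $\Psi^\circ(\epsilon)\ge V(\epsilon)\epsilon^{-N}\ge c\epsilon^{-N/2}$. The logarithm is therefore negligible.

For the lower bound, fix $\eta\in(0,1)$ with $bH\eta\alpha^{-1/N}<8c_0$, and fix $C_3>\max\{3,bH\}/(c_0\eta)$. By Lemma 3, it suffices to show that for small $\epsilon$ the partition at the beginning of the last iteration contains no interval $J$ with

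$$s:=\Delta_J\ge C_3\max\{\epsilon,\min_Jf\}.$$

Suppose that it does. By (14), $J$ and all its ancestors have $R\ge8c_0s$. As in Lemma 4(ii),

$$T\le C\log(1/s)+C\Psi^\circ(s)/p.$$

Since (13) holds for PIA too, $s$ is as small as we wish when $\epsilon$ is small.

Choose $k>p$ with $\alpha\beta^{p-k-1}>2pk$. Let $J=J_0\subset J_1\subset\dots\subset J_k$ be successive ancestors, and let $Z_i$ be the other part of $J_i$, beside $J_{i-1}$. Then $|Z_i|\ge\alpha\beta^{-i}s^N$ and $\Delta_{J_k}\le\alpha^{-k/N}s$. By (3), $f\le3s/C_3$ on $J_k$ when $s$ is small.

Call an interval *long* if $\Delta_I>\eta s$, and *short* otherwise. A long interval in $J_k$ has $R\ge8c_0\eta s>bH\epsilon$. One of the last selected intervals has $R\le bH\epsilon$, so $J_k$ contains fewer than $p$ long intervals. Hence one of $Z_{k-p+1},\dots,Z_k$ consists entirely of short intervals, and there are more than $2pk$ of them.

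The parent of each of these short intervals lies in $J_k$ and has $R\le bH\eta\alpha^{-1/N}s<8c_0s$. Whenever such a parent is selected, so is the current ancestor of $J$, which is one of $J_1,\dots,J_k$. This can happen in at most $k$ iterations, and they create at most $2pk$ intervals. This is a contradiction. ∎

Table 1 lists some consequences of Theorems 2 and 3 and Corollary 1. Here $y^*$ is the centre of $D$. In the last row, $F_1,\dots,F_k$ are smooth functions with $k<N$. They have a common interior zero, and their gradients are independent at all common zeros.

**Table 1.** Order of the speed-up for small $\epsilon$.

| Objective | $\rho$ | PIA | PLT, uniform start | PLT, concentrated start |
|---|---|---|---|---|
| $\lVert y-y^*\rVert^2$ | $N/2$ | $p$ | $1$ | $1$ |
| $\lVert y-y^*\rVert^e$, $e>2$ | $N/e$ | $p$ | $p^{1-1/e}$ | $p$ |
| $\sum_i(y_i-y_i^*)^4$ | $N/4$ | $p$ | $p^{3/4}$ | $p$ |
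| $F_1^2+\dots+F_k^2$ | $k/2$ | $p$ | $p^{1-k/(2N)}$ | $p$ |

Letting $e\downarrow2$ in the second row shows that $\sqrt p$ in (9) cannot be replaced by a higher power of $p$. For each fixed $p$, PLT is still asymptotically faster than PIA on all these examples; only its scaling in $p$ is worse. The constants are not evaluated, so there is no conflict with the measurements for $p\le4$ in [13].

We turn to speed-up above $p$. Corollary 1 limits it to a constant factor for the analytic functions considered there, and Theorem 3 does the same for PIA on all of $\mathcal F$. For PLT on $\mathcal F$ there is no such limit.

**Theorem 4.** Let $y(x)$ be the Hilbert curve and $r>1$. There exist $\phi\in\mathcal F$, an $n_0$ satisfying our assumptions, numbers $p_0$ and $\zeta>0$, and a sequence $\epsilon_j\to0$ with the following property. For every $p\ge p_0$ and all large $j$, PLT with the concentrated start satisfies

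$$T(p,\epsilon_j)\le C\log(1/\epsilon_j),\qquad T(1,\epsilon_j)\ge c\,\epsilon_j^{-N\zeta}.$$

**Proof.** The curve joins two vertices of $D$. If $x>2^{-iN}$, then $y(x)$ lies in a dyadic cube of side $2^{-i}$ other than the one containing $y(0)$. The same reasoning applies at the other end. Therefore

$$\|y(x)-y(0)\|\ge\tfrac12x^{1/N},\qquad\|y(x)-y(1)\|\ge\tfrac12(1-x)^{1/N}. \tag{15}$$

For a parameter $0<\delta\le1/4$, consider the functions

$$\phi(y)=\min\{\|y-y(0)\|,\ v(\|y-y(1)\|)\}^2.$$

Here $v$ is 1-Lipschitz, $v(0)=0$, $v(t)\ge t-1/4$, and $0<v(t)\le\delta t$ for $0<t\le1/4$. All these functions satisfy (2) with $A=h$, and they coincide within distance $1/4$ of $y(0)$. Taking $y^0$ there, we can fix $\mu_0$ and $n_0$ independently of $v$ and $\delta$, with $hn_0^{-1/N}\le1/4$. For $p>n_0$ we have $K=n_0^{1/N}$.

*The two end intervals shrink at different rates.* The first interval $I=[0,x]$ has $z_I=0$ and, by (15), $d_I\ge\Delta_I^2/4$. Its neighbour has length at most $|I|/\alpha$. So (7) gives $\mu_I\le C_4\Delta_I$, with $C_4\ge1$ independent of $v$, $\delta$ and $p$. Each division multiplies its length by at most

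$$\beta_0=\tfrac12-(2r)^{-1}(4C_4)^{-N}.$$

The last interval has $d_I\le\delta^2h^2\Delta_I^2$ and $\mu_I\ge\kappa_0\Delta_I$. Each division multiplies its length by at least

$$\beta_1=\tfrac12-(2r)^{-1}(\delta^2h^2/\kappa_0)^N.$$

Fix $\delta$ so small that $\beta_1>\beta_0$, and put $\zeta=(1-\ln\beta_1/\ln\beta_0)/3>0$.

*A ball around $y(1)$ stays unexplored.* Call $v$ *simple* if $v(t)=\delta t$ near zero. For simple $v$ we have $V(t)\le Ct^{N/2}$ for small $t$. Hence $\Psi_K(\epsilon)\le C\ln(1/\epsilon)$ for small $\epsilon$. The thresholds depend on $v$, but the constants do not. Following the first interval in the proof of (8), we obtain

$$T(p,\epsilon)\le\Bigl(\frac N{\ln(1/\beta_0)}+\frac Cp\Bigr)\ln\frac1\epsilon+O(1). \tag{16}$$

At the stop, the last interval has length at least $\beta_1^T/(n_0p)$. Choose $p_0>n_0$, independently of $v$, so that (16) gives $\beta_1^T\ge c\,\epsilon^{N(1-2\zeta)}$ for all $p\ge p_0$. By (15), for small $\epsilon$ no evaluated point other than $y(1)$ lies within distance $4t$ of $y(1)$, where $t=\epsilon^{1-\zeta}$.

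*A flat region is inserted in this ball.* For small $\epsilon$, modify $v$ on $[t,4t]$ by putting $v=\epsilon$ on $[2t,3t]$ and interpolating linearly on the two remaining segments. The new $v$ satisfies all our conditions and is simple. The parallel run with accuracy $\epsilon$ is unchanged. But now $\phi\le\epsilon^2$ on a set of volume at least $ct^N$, so

$$\Psi_1(\epsilon)\ge c\,\epsilon^{-N\zeta}. \tag{17}$$

Start from $v(t)=\max\{\delta t,\ t-1/4\}$ and repeat this modification. At stage $j$ choose $\epsilon_j$ small enough for all $p$ with $p_0\le p\le p_0+j$, and so that $4\epsilon_j^{1-\zeta}<\epsilon_{j-1}^{1-\zeta}$. Later stages change neither these runs nor the flat region of stage $j$. The limit function belongs to the family considered. For it, (16) gives the first assertion, and (17) with (8) gives the second. ∎

This confirms the possibility raised in [13] in a strong form, and shows that Theorem 2 needs some regularity assumption. The gain has two causes. The local estimates make different branches of the search shrink at different rates, and the stopping rule responds to the fastest branch. The sequential method must instead bring all global minimizers to the same accuracy.

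## 4. A brief conclusion

Parallelism and local tuning interact through the longest interval of the partition. Under (10), the speed-up of PLT has order $pX_p^{\rho/N}$, where $X_p$ is the length of the longest interval that is never divided. Uniform and doubling starts therefore lose a power of $p$. A concentrated start removes the loss without any change to the decision rules.

The results concern the exact curve, the class $\mathcal F$, a sufficiently fine base grid and the range $\xi\le\epsilon$. Sharp minima, including boundary minima with a nonzero gradient, lie outside $\mathcal F$. For the doubling start we have bounded the exponent from both sides but have not determined it.
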